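\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dia}{\operatorname{dia}}
\newcommand{\tn}{\mathrm{tan}}
\newcommand{\se}{\mathrm{sec}}
\newcommand{\fl}{\underline{f}}
\newcommand{\fn}{\underline{f}^{\,n}_{\,\mathrm{opt}}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bp}{\bm{\phi}}

\title{A Short Convergence Proof for Partial Identification\\
via Sum-of-ratios Fractional Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a confounder is seen only through a proxy whose error mechanism is partly
known, a causal effect can in general only be bounded. Zhang's branch-and-bound
algorithm PI-SFP computes such a bound, with an error that decays geometrically
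in the depth of the search. We give a short, self-contained proof of this
convergence theorem, for the same algorithm and under the same assumptions. The
original proof compares each linear relaxation with the optimum over its own
simplex, by way of an auxiliary nonconvex program. We compare it with the global
optimum, which takes one inequality because every ratio in the objective is
non-negative. One Taylor estimate at a vertex controls all linearization errors.
The resulting constant is at most two thirds of the original one.
\end{abstract}

\noindent\textbf{Keywords:} Partial identification; Proxy variable;
Sum of ratios; Branch-and-bound; Convergence rate

\section{Introduction}

The effect of a treatment $X$ on an outcome $Y$ cannot be read from observational
data when a confounder $U$ is hidden. A proxy $W$ of $U$ can restore some of the
missing information. Kuroki and Pearl~\cite{KP} recover the effect from a single
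proxy when the matrix $P(\bm W\mid\bm U)$ is known and invertible. Miao, Geng and
Tchetgen Tchetgen~\cite{MGT} use two proxies and a rank condition.

Zhang~\cite{Z} assumes only entrywise bounds on $P(\bm W\mid\bm U)$. A lower bound
on the effect is then the value of a nonconvex sum-of-ratios program, which the
algorithm PI-SFP approximates by linear programs on smaller and smaller simplices.
The main theorem of that paper, \cite[Theorem~1]{Z}, bounds the approximation
error. Our purpose is to prove it more simply.

Section~\ref{s:pre} reviews the earlier proof and its sources.
Sections~\ref{s:frame} and~\ref{s:alg} recall the program and the algorithm, both
of which are Zhang's. Section~\ref{s:th} states the theorem, and
Section~\ref{s:dis} discusses its scope. Appendix~\ref{s:proof} contains the whole
proof.

\section{Preliminaries}\label{s:pre}

Let $U$ take the values $u_1,\dots,u_d$, and let the discrete proxy $W$ be
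independent of $(X,Y)$ given $U$. Write $f$ for a mass or density function. Fix
$x$ and $y$, and put $p=f(y,X=x)$, $q=f(X=x)$ and
\[
\theta_i=f(y,u_i,X=x),\qquad \psi_i=f(u_i,X=x)>0,\qquad \omega_i=f(u_i,X\ne x).
\]
With $\bp=(\bm\theta,\bm\psi,\bm\omega)$, adjustment for $U$ gives
\[
f(Y_x=y)=p+R(\bp),\qquad R(\bp):=\sum_{i=1}^d\frac{\theta_i\omega_i}{\psi_i}.
\]

PI-SFP minimizes $R$ by introducing variables $\psi_i^o$ with $\psi_i^o\psi_i=1$
and replacing convex functions by tangents and secants on a simplex, following
\cite{HPT,PZ}. The difficulty in its analysis is that a solution of the relaxed
problem need not satisfy $\psi_i^o\psi_i=1$. Restoring these equations may move
the solution out of its simplex. The proof in \cite[Appendix~A.4]{Z} seeks to
estimate the optimum \emph{inside} each simplex, and for that reason passes
through a further nonconvex program on a neighbourhood of the simplex.%
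\footnote{One step of that argument (Lemma~6, item~(3)) bounds the constrained
minimum by the objective at a point $\bg''$ of the simplex that is not shown to be
feasible. We neither use nor assert that lemma.}
The theorem, however, concerns only the global optimum, for which leaving the
simplex does no harm.

The paper has later conference and journal versions~\cite{ZS,J}. We have seen only
their abstracts, so Table~\ref{t:cmp} refers to~\cite{Z}. We know of no independent
proof. Kannan and Barton~\cite{KB} develop a general theory of convergence orders
for constrained branch-and-bound. It gives first order under mild assumptions, and
second order at KKT, Slater and infeasible points. We do not use that theory.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{t:cmp}
\begin{tabular}{p{3.3cm}p{5.6cm}p{4.6cm}}
\toprule
Task & Zhang~\cite{Z} & This paper\\
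\midrule
Relaxed equations & Auxiliary program, three minimizers, two Lipschitz estimates
 & One line, \eqref{e:key}\\[2pt]
Tangent and secant errors & Taylor's formula and a reverse Jensen inequality
 & Taylor's formula at a vertex\\[2pt]
Decay of diameters & Quoted from~\cite{K} & Proved in one paragraph\\[2pt]
Exact feasibility test & Used & Optional\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are not ours. The diameter bound is Kearfott's~\cite{K}, and we
reprove it by the classical argument with the length of a median; compare
\cite[Proposition~1]{Ko}. The initial enclosure is the Schweitzer--Kantorovich
inequality, proved essentially as in~\cite{Z}. Obtaining a feasible point by
dropping auxiliary variables is routine in sum-of-ratios algorithms; see, for
example,~\cite{B}. Our contribution consists of two changes to the analysis.
\begin{itemize}
\item We treat the violation of $\psi_i^o\psi_i=1$ as a \emph{relative} error in
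the $i$-th ratio, and compare with the global minimum. This removes the auxiliary
program.
\item We estimate the gap between secant and tangent, which is an affine function.
This removes the separate analysis of the secant.
\end{itemize}

\section{The fractional programming framework}\label{s:frame}

\subsection{Definitions and assumptions}

\begin{assumption}[partial observability]\label{a:1}
There are known matrices $\underline P$ and $\overline P$ such that
$\underline P\le P(\bm W\mid\bm U)\le\overline P$ entrywise.
\end{assumption}

From now on $\bp$ is a variable. Let $IR_\Phi$ be the set of all $\bp$ with
$\bm\theta\ge0$, $\bm\psi>0$, $\bm\omega\ge0$ and
\begin{align*}
\textstyle\sum_i\theta_i&=p, &
 \underline P\bm\theta&\le f(y,\bm W,X=x)\le\overline P\bm\theta,\\
\textstyle\sum_i\psi_i&=q, &
 \underline P\bm\psi&\le f(\bm W,X=x)\le\overline P\bm\psi,\\
\textstyle\sum_i\omega_i&=1-q, &
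 \underline P\bm\omega&\le f(\bm W,X\ne x)\le\overline P\bm\omega.
\end{align*}
The three observed vectors are the images of the true $\bm\theta,\bm\psi,\bm\omega$
under $P(\bm W\mid\bm U)$. By Assumption~\ref{a:1}, $IR_\Phi$ therefore contains
the true $\bp$, and so is not empty.

\subsection{Objective function}

The target, written $\underline{f(Y_x=y)}$ in~\cite{Z}, is
\[
\fl:=p+R^*,\qquad R^*:=\inf_{\bp\in IR_\Phi}R(\bp)\ge0.
\]
For $\bg=(\bm\psi^o,\bp)\in\mathbb R^{4d}$, put
\[
G(\bg)=\sum_{i=1}^d\psi_i^o\theta_i\omega_i,\qquad
IR_\Gamma=\{\bg:\bp\in IR_\Phi,\ \psi_i^o\psi_i=1\text{ for all }i\}.
\]
Thus $G(\bg)=R(\bp)$ on $IR_\Gamma$. Let $\sum_{\rm cyc}$ run over the three pairs
$(a,b)=(\psi_i^o,\theta_i)$, $(\theta_i,\omega_i)$, $(\omega_i,\psi_i^o)$, and define
\begin{align*}
C_1&=\sum_{i=1}^d\Big[\tfrac16(\psi_i^o+\theta_i+\omega_i)^3
      +\tfrac12\sum_{\rm cyc}(a^4+a^2)\Big], &
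D_{i1}&=\tfrac12(\psi_i^o+\psi_i)^2,\\
C_2&=\sum_{i=1}^d\sum_{\rm cyc}
      \Big[\tfrac16a^3+\tfrac14(a^2+b)^2+\tfrac14(a+b^2)^2\Big], &
D_{i2}&=\tfrac12\big((\psi_i^o)^2+\psi_i^2\big).
\end{align*}
Expanding the powers gives
\begin{equation}\label{e:dc}
G=C_1-C_2,\qquad \psi_i^o\psi_i=D_{i1}-D_{i2}.
\end{equation}
The functions $C_1,C_2,D_{i1},D_{i2}$ are convex on the non-negative orthant,
because there each summand is a positive multiple of a second, third or fourth
power of a non-negative convex function.

\section{Algorithm}\label{s:alg}

\subsection{Framework of PI-SFP}

The algorithm keeps a collection $\mathcal S_k$ of simplices, each with a value
$\ell(S)$, and starts from $\mathcal S_0=\{S_0\}$. At step $k$ it selects a simplex
$\tilde S_k\in\mathcal S_k$ of least value, and forms $\mathcal S_{k+1}$ by
replacing it with its two halves. Its output at step $n$ is
\[
\fn:=\max_{0\le k\le n}\ell(\tilde S_k).
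\]
All ties are broken arbitrarily. We write $\dia(S)$ for the Euclidean diameter of
$S$, which is the length of a longest edge.

\subsection{Internal functions of PI-SFP}

\paragraph{1) Initialization.}
Let $\gamma_j^l$ be the minimum of $\gamma_j$ on $IR_\Gamma$. Let $\psi^l$ and
$\psi^u$ be the least and greatest values taken by any $\psi_i$ on $IR_\Gamma$.
(They exist under Assumption~\ref{a:2} below.) Set
\[
S_0=\Big\{\bg:\gamma_j\ge\gamma_j^l\text{ for all }j,\
\sum_{j=1}^{4d}\gamma_j\le\alpha\Big\},\qquad
\alpha=1+p+\frac{d^2(\psi^l+\psi^u)^2}{4q\,\psi^l\psi^u}.
\]
This simplex lies in the non-negative orthant.

\paragraph{2) Bisection.}
Take a longest edge of $S$. Each half of $S$ is obtained by replacing one end of
this edge with its midpoint.

\paragraph{3) Bounding.}
For a function $F$ on $S$, let $F^{\tn}$ be its first-order Taylor polynomial at an
arbitrary point $\bg_0\in S$. Let $F^{\se}$ be the affine function on $S$ that
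agrees with $F$ at the vertices. Then $\ell(S)$ is the value of the linear program
\begin{equation}\label{e:lp}
\begin{aligned}
\text{minimize}\quad & p+C_1^{\tn}(\bg)-C_2^{\se}(\bg)
 \quad\text{over }\bg\in S\text{ with }\bp\in IR_\Phi,\\
\text{subject to}\quad & D_{i1}^{\tn}(\bg)-D_{i2}^{\se}(\bg)\le1\le
 D_{i1}^{\se}(\bg)-D_{i2}^{\tn}(\bg),\qquad i=1,\dots,d,
\end{aligned}
\end{equation}
and is $+\infty$ if the program is infeasible. In~\cite{Z} one also sets
$\ell(S)=+\infty$ whenever $S\cap IR_\Gamma=\emptyset$. Everything below holds with
or without this test.

\paragraph{4) Global error.}
The \emph{depth} of a simplex is the number of bisections leading to it from $S_0$.
Progress is measured by the greatest depth $L_n$ among $\tilde S_0,\dots,\tilde S_n$.
This is the length, counted in bisections, of their longest nested subsequence.

\section{Theoretical analysis}\label{s:th}

The second assumption of~\cite{Z} keeps the denominators away from zero.

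\begin{assumption}[boundedness]\label{a:2}
There is $\delta>0$ such that $\psi_i\ge\delta$ for all $i$ and all
$\bp\in IR_\Phi$.
\end{assumption}

It makes $IR_\Phi$, $IR_\Gamma$ and $S_0$ compact. In particular $R^*$ is attained,
and the quantities
\[
M_0=\max_{S_0}\|\nabla G\|,\qquad
M_1=\max_{S_0}\|\nabla^2C_1\|_F,\qquad
M_2=\max_{S_0}\|\nabla^2C_2\|_F
\]
are finite. Here $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius
norm. Zhang's constant $A$ and our constant $B$ are
\[
A=\frac{2(\sqrt2+1)\sqrt d}{\delta}\,M_0+M_1+\tfrac12M_2,\qquad
B=\tfrac32R^*+\tfrac12(M_1+M_2).
\]

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:1} and~\ref{a:2}, for every $n\ge0$,
\[
0\le\fl-\fn\le B\Big(\frac34\Big)^{\lfloor L_n/(4d)\rfloor}\dia(S_0)^2,
\qquad\text{and}\qquad B\le\tfrac23A<\infty.
\]
Moreover $\lfloor\log_2(n+1)\rfloor\le L_n\le n$, and hence $\fn\to\fl$ as
$n\to\infty$.
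\end{theorem}

The proof is in Appendix~\ref{s:proof}. In outline, a selected simplex has value at
most $\fl$, every simplex $S$ has value at least $\fl-B\dia(S)^2$, and deep
simplices are small.

\begin{remark}[Recovering the original statement]
Theorem~1 of~\cite{Z} has $A$ in place of $B$. It gives the range
$\lfloor\log n\rfloor+1\le L_n\le n$, for $n\ge1$, without naming the base. For the
natural logarithm this follows from our range. Indeed, $k=\lfloor\ln n\rfloor$
satisfies $n+1\ge\lceil e^k\rceil+1\ge2^{k+1}$, by inspection for $k\le2$ and
because $(e/2)^k>2$ for $k\ge3$.

In base $2$, the stated lower end corresponds to counting the simplices of the
nested sequence. Their number $L_n+1$ lies between $\lfloor\log_2n\rfloor+1$ and
$n+1$. The error bound with $A$ holds under that reading too, since replacing $L_n$
by $L_n+1$ costs a factor of at most $\frac43$, and $\frac43B\le A$.
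\end{remark}

\section{Further discussions}\label{s:dis}

\subsection{Discussion on the constant}
The first term of $B$ has no factor $1/\delta$. If $Y$ is discrete, the true $\bp$
has $\theta_i\le\psi_i$, so $R^*\le1-q$ and this term is at most $\frac32$. Small
denominators still affect $M_1$, $M_2$ and $\dia(S_0)$.

\subsection{Discussion on the algorithm}
Deciding whether $S$ meets $IR_\Gamma$ is a nonconvex feasibility problem. Since
Theorem~\ref{t:main} holds without this test, each iteration needs only two linear
programs. Like the original argument, ours uses the diameters of the simplices and
not their shapes. This matters because longest-edge bisection is now known to be
able to produce degenerating simplices~\cite{Ko,AKS}.

\section{Conclusions}
The convergence rate of PI-SFP follows from the non-negativity of the ratios, a
Taylor estimate and the formula for a median. No estimate of the optimum within an
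individual simplex is required.

\appendix
\numberwithin{equation}{section}
\section{The proof of Theorem~\ref{t:main}}\label{s:proof}

\paragraph{The plan.}
Let $T$ be one of $\tilde S_0,\dots,\tilde S_n$ with depth $L_n$. We show that
\[
0\overset{\textbf{(a)}}{\le}\fl-\fn\le\fl-\ell(T)
\overset{\textbf{(b)}}{\le}B\dia(T)^2
\overset{\textbf{(c)}}{\le}B\Big(\frac34\Big)^{\lfloor L_n/(4d)\rfloor}\dia(S_0)^2.
\]
The unlabelled inequality holds by the definition of $\fn$. Steps (a) and (b) use
the following lemma.

\begin{lemma}\label{l:sand}
Let $F$ be a polynomial that is convex on a simplex $S$ of diameter $h$, and whose
Hessian has spectral norm at most $M$ on $S$. Then, on $S$,
\[
F^{\tn}\le F\le F^{\se}\le F^{\tn}+\tfrac12Mh^2.
\]
In particular, both $F^{\tn}$ and $F^{\se}$ are within $\frac12Mh^2$ of $F$.
\end{lemma}

\begin{proof}
Convexity gives the first two inequalities. The function $F^{\se}-F^{\tn}$ is
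affine, so it is largest at a vertex $v$. There it equals $F(v)-F^{\tn}(v)$, which
by Taylor's formula is at most $\frac12M\|v-\bg_0\|^2\le\frac12Mh^2$.
\end{proof}

\paragraph{The proof of (a).}
Choose $\bg^*=(\bm\psi^o,\bm\theta,\bm\psi,\bm\omega)\in IR_\Gamma$ with
$G(\bg^*)=R^*$. We first check that $\bg^*\in S_0$. Put $s=\sum_i1/\psi_i$. From
$(\psi_i-\psi^l)(\psi^u-\psi_i)\ge0$ we get
$\psi_i+\psi^l\psi^u/\psi_i\le\psi^l+\psi^u$. Summing over $i$ gives the second
inequality in
\[
4q\,\psi^l\psi^us\le(q+\psi^l\psi^us)^2\le d^2(\psi^l+\psi^u)^2.
\]
Hence $\sum_j\gamma_j^*=s+p+1\le\alpha$. As $\gamma_j^*\ge\gamma_j^l$ by definition,
$\bg^*\in S_0$.

Each $\mathcal S_k$ covers $S_0$, so some $S\in\mathcal S_k$ contains $\bg^*$. By
\eqref{e:dc} and Lemma~\ref{l:sand}, $\bg^*$ is feasible for \eqref{e:lp} on $S$,
with objective at most $p+G(\bg^*)=\fl$. Thus $\ell(\tilde S_k)\le\ell(S)\le\fl$
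for every $k$. \qed

\paragraph{The proof of (b).}
Put $h=\dia(T)$. By (a), $\ell(T)$ is finite, so it is attained in \eqref{e:lp} at
some $\bg=(\bm\psi^o,\bp)\in T$ with $\bp\in IR_\Phi$. The Hessians of
$C_1,C_2,D_{i1},D_{i2}$ have spectral norms at most $M_1,M_2,2,1$, respectively.
Apply Lemma~\ref{l:sand} to the objective of \eqref{e:lp} and to the constraints
$D_{i1}^{\se}-D_{i2}^{\tn}\ge1$. By \eqref{e:dc}, this gives
\[
\ell(T)\ge p+G(\bg)-\tfrac12(M_1+M_2)h^2,\qquad
t:=\min_i\psi_i^o\psi_i\ge1-\tfrac32h^2.
\]
All coordinates of $\bg$ are non-negative, and so are $t$ and the ratios
$\theta_i\omega_i/\psi_i$. Since $\bp\in IR_\Phi$,
\begin{equation}\label{e:key}
G(\bg)=\sum_{i=1}^d(\psi_i^o\psi_i)\,\frac{\theta_i\omega_i}{\psi_i}
\ \ge\ tR(\bp)\ \ge\ tR^*\ \ge\ \big(1-\tfrac32h^2\big)R^*.
\end{equation}
Therefore $\ell(T)\ge p+R^*-Bh^2=\fl-Bh^2$. \qed

\paragraph{The proof of (c).}
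Let $m=4d$, and let $T_0\supseteq T_1\supseteq\dots\supseteq T_m$ arise by successive
bisections. Diameters never increase, so it suffices to prove that
$\dia(T_m)\le r:=\frac{\sqrt3}{2}\dia(T_0)$.

If $v$ is the midpoint of the longest edge $[a,b]$ cut in $T_j$, then every
$z\in T_j$ satisfies
\[
\|v-z\|^2=\tfrac12\|a-z\|^2+\tfrac12\|b-z\|^2-\tfrac14\|a-b\|^2
\le\tfrac34\dia(T_j)^2\le r^2.
\]
So in each of $T_0,\dots,T_m$, an edge longer than $r$ must join two vertices of
$T_0$. Suppose that $\dia(T_m)>r$. Then all $m$ cut edges were longer than $r$, and
each cut removed one of the $m+1$ vertices of $T_0$. Only one of these remains in
$T_m$, whereas its longest edge needs two. This is a contradiction. \qed

\paragraph{The constant.}
Since $\theta_i\omega_i=\partial G/\partial\psi_i^o$, the Cauchy--Schwarz inequality
at $\bg^*\in S_0$ gives
$R^*\le\delta^{-1}\sum_i\theta_i\omega_i\le\sqrt d\,M_0/\delta$. The polynomials
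$C_2$ and $G=C_1-C_2$ have non-negative coefficients. Hence
$0\le\nabla^2C_2\le\nabla^2C_1$ entrywise on $S_0$, and $M_2\le M_1$. It follows that
\[
B\le\frac{3\sqrt d}{2\delta}\,M_0+\tfrac23M_1+\tfrac13M_2\le\tfrac23A.
\]

\paragraph{The range of $L_n$.}
The simplices $\tilde S_0,\dots,\tilde S_n$ are $n+1$ distinct nodes of depth at most
$L_n$ in a binary tree, so $n+1<2^{L_n+1}$. They include $T$ and its $L_n$
ancestors, so $L_n\le n$. Thus $\lfloor\log_2(n+1)\rfloor\le L_n\le n$. In
particular $L_n\to\infty$, and so $\fn\to\fl$. \qed

\end{document}
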